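# A DIMENSION-FREE EIGENVALUE PERTURBATION BOUND AND RELIABLE EIGENVALUE COUNTS FOR NON-HERMITIAN MATRICES WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $\tilde A$ be arbitrary fixed complex matrices of order $n$ with $\|A-\tilde A\|_2=\tau$, and let $G$ have independent complex Gaussian entries of variance $1/n$. We prove that the eigenvalues of $A+\sigma G$ and $\tilde A+\sigma G$ can be matched with root mean square distance at most $(1+\beta/\sigma)\tau$, where $\beta=\max(\|A\|_2,\|\tilde A\|_2)$ and the mean is over the eigenvalues and the noise. The bound contains no condition number, no eigenvalue gap, and no factor depending on $n$. Bounds based on condition numbers necessarily lose a factor of order $\sqrt n$. For a fixed contour $\Gamma$, the two eigenvalue counts differ in expectation by at most $n|\Gamma|\tau/(\pi\sigma^2)$, and this constant is optimal for every $n$. Both results follow from a sharp inequality for the eigenvalue density weighted by squared eigenvalue velocities. A special case is the optimal bound $n/(\pi\sigma^2)$ on the eigenvalue density of $A+\sigma G$. We also show that, with high probability, a regularized contour integral formed from $\tilde A$ and $\sigma$ alone estimates the counts of $A+\sigma G$ in all circles of a search region at once. The additional error is $\mathcal O(\sqrt{n\log n})$ for a fixed noise level and region.

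**Key words.** non-Hermitian eigenvalue perturbation, low-accuracy matrix approximation, eigenvalue count, contour integral, smoothed analysis, Wegner estimate.

**AMS subject classifications.** 15A18, 15A42, 60B20, 65F15.

## 1. Introduction.

This paper studies how the spectrum of a non-Hermitian matrix responds to an approximation of low accuracy. We compare

$$M=A+\sigma G\quad\text{and}\quad \tilde M=\tilde A+\sigma G,\qquad \tau=\|A-\tilde A\|,\quad \sigma>0, \tag{1.1}$$

where $A,\tilde A\in\mathbb C^{n\times n}$ are arbitrary fixed matrices. The noise $G$ is a *Ginibre matrix*: its entries are independent centered complex Gaussians of variance $1/n$. Its norm is close to $2$ for large $n$.

For Hermitian and normal matrices, the theorems of Weyl and of Hoffman and Wielandt bound the root mean square change of the eigenvalues by the norm of the perturbation [6]. Nothing comparable holds for general matrices. An entry $2^{-n}$ in the corner of a nilpotent Jordan block moves every eigenvalue by $1/2$. The classical bounds thus involve either condition numbers [4] or the power $\tau^{1/n}$ [6].

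The question matters for contour-integral eigensolvers [17, 18], which need the number $\#_\Lambda(A,\Gamma)$ of eigenvalues inside a contour $\Gamma$. Ye, Xia, Chan, Cauley, and Balakrishnan [21] propose to obtain it from a crude hierarchically semiseparable (HSS) approximation. They observe nearly exact counts for $n=1600$ with a relative tolerance of $10^{-1}$. Their probabilistic explanation [21, Theorem 3.5] assumes independent, uniformly distributed eigenvalues. It also requires the approximation error, multiplied by the largest eigenvalue condition number, to be below half of the smallest eigenvalue gap. The permitted error therefore tends to zero as $n$ grows. We ask whether randomness can make a *fixed* accuracy sufficient for all $n$.

Gaussian noise is known to regularize non-Hermitian spectra [2, 3, 12, 19]. The closest result is due to Banks, Kulkarni, Mukherjee, and Srivastava [3]. For an open set $\Omega$, the condition numbers $\kappa(\lambda_i)$ of the eigenvalues of $M$ satisfy

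$$\mathbb E\sum_{\lambda_i\in\Omega}\kappa(\lambda_i)^2\le \frac{n^2}{\pi\sigma^2}\operatorname{area}(\Omega). \tag{1.2}$$

The order $n^2$ is already attained when $A=0$ [7]. Even after regularization, then, condition numbers predict an amplification of errors by $\sqrt n$.

We show that this amplification does not occur, in mean square, for any perturbation chosen independently of the noise. The work has three parts.

The first part bounds the velocities $\dot\lambda_i$ of the eigenvalues of $M$ in a fixed direction $E$:

$$\mathbb E\sum_{\lambda_i\in\Omega}|\dot\lambda_i|^2\le \frac{n\|E\|^2}{\pi\sigma^2}\operatorname{area}(\Omega). \tag{1.3}$$

This gains a factor $n$ over what (1.2) gives. For $E=I$, it says that the mean eigenvalue density is at most $n/(\pi\sigma^2)$. Erdős and Ji [9] proved such a Wegner estimate with $n^{1+o(1)}$ in place of $n$, for a much wider class of noise. The sharp density bound was known in the large-$n$ limit [5, 22]. To our knowledge, (1.3) is new.

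The second part derives perturbation bounds for (1.1). With $\beta=\max(\|A\|,\|\tilde A\|)$, an optimal matching of the eigenvalues, and a fixed contour $\Gamma$, they read

$$\Big(\mathbb E\,\frac1n\sum_{i=1}^n|\lambda_i-\tilde\lambda_i|^2\Big)^{1/2}\le\Big(1+\frac\beta\sigma\Big)\tau,\qquad
\mathbb E\,\big|\#_\Lambda(M,\Gamma)-\#_\Lambda(\tilde M,\Gamma)\big|\le\frac{n|\Gamma|\tau}{\pi\sigma^2}.$$

They hold for every $n$ and every $\tau$, with no assumption on the spectra or Jordan structures of $A$ and $\tilde A$.

The third part removes the noise from the computation, since $G$ may be unknown and would destroy any rank structure of $\tilde A$. We analyze a regularized contour integral that uses only $\tilde A$ and $\sigma$. Its error bound is uniform over circles and over approximations, so both may be chosen adaptively.

All the results concern matrices with dense complex Gaussian noise. They make no claim about the eigenvalues of $A$ itself, for which the Jordan block rules out such bounds.

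Section 2 proves (1.3), and Section 3 proves the perturbation bounds. The regularized count is treated in Section 4. Section 5 gives examples on sharpness. We use the following notation:

- $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathbf i=\sqrt{-1}$;
- a *standard* Gaussian vector or matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$ with respect to the area measure $\mathrm d^2z$;
- a *contour* $\Gamma$ is a positively oriented piecewise smooth Jordan curve, and $|\Gamma|$ is its length;
- $\mathcal C_\gamma(z)$ and $\mathcal D_\gamma(z)$ are the circle and the open disk with center $z$ and radius $\gamma$;
- $C$ and $c$ are positive absolute constants.

## 2. Analysis of eigenvalue sensitivity in a fixed direction.

Almost surely, $M$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$. If $P_i$ is the spectral projector for $\lambda_i$, the derivative of $\lambda_i$ in the direction $E$ is $\operatorname{tr}(P_iE)$.

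We begin with an exact formula for the weighted density. It comes from a standard change of variables to an eigenpair, as in [1, 8]. For a unit vector $v$, let the columns of $Q\in\mathbb C^{n\times(n-1)}$ be an orthonormal basis of $v^\perp$. Define

$$H(Y,E)=\frac1{(n-1)!}\,\mathbb E_v\Big[e^{-\|Yv\|^2}\,\mathbb E_Z\big|\det\big(Ev,\ (Y+Z)Q\big)\big|^2\Big], \tag{2.1}$$

where $v$ is uniform on the unit sphere of $\mathbb C^n$ and $Z$ is an $n\times n$ standard Gaussian matrix.

LEMMA 2.1. *Let $X=B+Z$, where $B$ is fixed, and let $\lambda_i$ and $P_i$ be its eigenvalues and spectral projectors. For any fixed $E$ and any Borel function $h\ge0$,*

$$\mathbb E\sum_{i=1}^nh(\lambda_i)\,|\operatorname{tr}(P_iE)|^2=\frac1\pi\int_{\mathbb C}h(z)\,H(B-zI,E)\,\mathrm d^2z .$$

*Proof.* Almost surely, every eigenvector can be scaled to the form $\hat v=(1,y_2,\dots,y_n)^T$. Put $v=\hat v/\|\hat v\|$. Fix the columns $X_2,\dots,X_n$ of $X$. Then $(z,\hat v)$ is an eigenpair exactly when

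$$X_1=z\hat v-\sum_{j\ge2}y_jX_j .$$

The map $(z,y)\mapsto X_1$ is holomorphic. Since $(zI-X)v=0$, its Jacobian determinant is

$$\det\big(\hat v,(zI-X)e_2,\dots,(zI-X)e_n\big)=\det(zI-X+vv^*)=\pm\det D,\qquad D=Q^*(X-zI)Q.$$

By the area formula, integrating over $X_1$ and summing over the eigenpairs is the same as integrating over $(z,y)$ with weight $|\det D|^2$.

For fixed $(z,y)$, replace the variables $X_2,\dots,X_n$ by $XQ$. We have

$$(X_2,\dots,X_n)=(zvv^*+XQQ^*)(e_2,\dots,e_n),\qquad |\det Q^*(e_2,\dots,e_n)|=\|\hat v\|^{-1},$$

so the real Jacobian is $\|\hat v\|^{-2n}$. The measure $\|\hat v\|^{-2n}\mathrm dy$ equals $\pi^{n-1}/(n-1)!$ times the distribution of the line spanned by a uniform unit vector. The density of $X$ becomes

$$\pi^{-n}e^{-\|(B-zI)v\|^2}\cdot\pi^{-n(n-1)}e^{-\|XQ-BQ\|_F^2}.$$

The second factor gives $XQ$ the distribution of $(B+Z)Q$.

Finally, in the basis $(v,Q)$, write

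$$X-zI=\begin{pmatrix}0&b^*\\0&D\end{pmatrix},\qquad Ev=\begin{pmatrix}f_1\\f_2\end{pmatrix}.$$

The left eigenvector is $(1,-b^*D^{-1})$, so the projector $P$ for $z$ satisfies $\operatorname{tr}(PE)=f_1-b^*D^{-1}f_2$. The Schur complement formula gives

$$|\det D|^2\,|\operatorname{tr}(PE)|^2=\big|\det\big(Ev,(X-zI)Q\big)\big|^2 .$$

Combining these factors proves the lemma. □

Two sequences appear when (2.1) is estimated. For $x_1,\dots,x_n\ge0$, let $\chi(w)=\prod_k(w+x_k)$ and

$$a_i=\int_0^\infty\frac{\chi(w)}{w+x_i}\,e^{-w}\,\mathrm dw,\qquad b_i=\int_{\mathcal S}p_i\,e^{-x\cdot p}\,\mathrm dp. \tag{2.2}$$

Here $\mathcal S=\{p\in\mathbb R^n:p\ge0,\ \sum_kp_k=1\}$ and $\mathrm dp=\mathrm dp_1\cdots \mathrm dp_{n-1}$, so $\mathcal S$ has volume $1/(n-1)!$. The key fact is that the inner product of these sequences is a probability.

LEMMA 2.2. *Let $\xi_1,\dots,\xi_n$ be independent exponential random variables of mean one. Then*

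$$\sum_{i=1}^na_ib_i=\Pr\Big\{\sum_{i=1}^n\frac{\xi_i}{x_i}>1\Big\},$$

*where the right-hand side is $1$ if some $x_i=0$.*

*Proof.* By continuity, we may assume that all $x_i>0$. Let $\oint$ denote $\frac1{2\pi\mathbf i}$ times the integral over a contour in the open left half-plane that encloses all the points $-x_i$. The Hermite–Genocchi formula for divided differences of the exponential gives

$$\int_{\mathcal S}e^{-x\cdot p}\,\mathrm dp=\oint\frac{e^\zeta}{\chi(\zeta)}\,\mathrm d\zeta .$$

Differentiation in $x_i$ yields

$$b_i=\oint\frac{e^\zeta}{\chi(\zeta)(\zeta+x_i)}\,\mathrm d\zeta .$$

The same formula with the additional node $0$ gives

$$\int_{p\ge0,\ \sum p_k\le1}e^{-x\cdot p}\,\mathrm dp_1\cdots\mathrm dp_n=\frac1{\chi(0)}+\oint\frac{e^\zeta}{\zeta\chi(\zeta)}\,\mathrm d\zeta. \tag{2.3}$$

Now set

$$K(w,\zeta)=\frac{e^{\zeta-w}\chi(w)}{(w-\zeta)\chi(\zeta)} .$$

The operator $\partial_w+\partial_\zeta$ annihilates functions of $w-\zeta$. Hence

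$$(\partial_w+\partial_\zeta)K=K\sum_i\Big(\frac1{w+x_i}-\frac1{\zeta+x_i}\Big)=-\sum_i\frac{e^{-w}\chi(w)}{w+x_i}\cdot\frac{e^{\zeta}}{\chi(\zeta)(\zeta+x_i)} .$$

Integrate over $w\in(0,\infty)$ and over the contour. The term $\partial_\zeta K$ contributes zero, and we obtain

$$\sum_ia_ib_i=\oint K(0,\zeta)\,\mathrm d\zeta=-\chi(0)\oint\frac{e^\zeta}{\zeta\chi(\zeta)}\,\mathrm d\zeta .$$

By (2.3), this equals one minus the integral of $\chi(0)e^{-x\cdot p}$ over $\{p\ge0,\ \sum p_k\le1\}$. That integrand is the joint density of $\xi_1/x_1,\dots,\xi_n/x_n$. □

Let $g$ be distributed as a column of $G$, so that $\mathbb E\|g\|^2=1$, and define

$$\psi_A(z)=\Pr\big\{\sigma\|(A-zI)^{-1}g\|>1\big\},$$

with $\psi_A(z)=1$ at the eigenvalues of $A$. By Lemma 2.2, this is a continuous function of $(A,z)$. It is a smoothed indicator of the region where the resolvent enlarges a typical vector by more than $1/\sigma$.

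THEOREM 2.3. *Let $A,E\in\mathbb C^{n\times n}$ be fixed and $\sigma>0$. Let $\lambda_i$ and $P_i$ be the eigenvalues and spectral projectors of $M=A+\sigma G$. For any Borel function $h\ge0$,*

$$\mathbb E\sum_{i=1}^nh(\lambda_i)\,|\operatorname{tr}(P_iE)|^2\le\frac{n\|E\|^2}{\pi\sigma^2}\int_{\mathbb C}h(z)\,\psi_A(z)\,\mathrm d^2z. \tag{2.4}$$

*Moreover, $0\le\psi_A\le1$ and*

$$\int_{\mathbb C}\psi_A(z)\,\mathrm d^2z\le\pi(\|A\|+\sigma)^2. \tag{2.5}$$

*Proof.* Apply Lemma 2.1 to $\sqrt nM/\sigma$. The left-hand side of (2.4) equals

$$\frac n{\pi\sigma^2}\int h(z)\,H(Y,E)\,\mathrm d^2z,\qquad Y=\frac{\sqrt n}\sigma(A-zI).$$

It suffices to show that $H(Y,E)\le\|E\|^2\psi_A(z)$.

For a square matrix $B$ and a standard Gaussian matrix $Z$ of the same order, we have the known identity

$$\mathbb E|\det(B+Z)|^2=\int_0^\infty\det(wI+BB^*)\,e^{-w}\,\mathrm dw; \tag{2.6}$$

see, e.g., [10]. To check it, take $B$ diagonal by unitary invariance and expand the determinant in the principal minors of $Z$. These are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!=\int_0^\infty w^ke^{-w}\mathrm dw$.

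Fix $v$ with $f=Ev\neq0$, and let the columns of $W$ be an orthonormal basis of $f^\perp$. The matrix $W^*ZQ$ is standard Gaussian. Using (2.6) and $QQ^*\preceq I$, we get

$$\begin{aligned}
\mathbb E_Z\big|\det(f,(Y+Z)Q)\big|^2&=\|f\|^2\int_0^\infty\det\big(wI+W^*YQQ^*Y^*W\big)e^{-w}\,\mathrm dw\\
&\le\|f\|^2\int_0^\infty\det\big(W^*(wI+YY^*)W\big)e^{-w}\,\mathrm dw\\
&=\int_0^\infty f^*\operatorname{adj}(wI+YY^*)f\;e^{-w}\,\mathrm dw .
\end{aligned}$$

The resulting bound is trivial when $f=0$.

Let $Y=U\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_n})V^*$ be a singular value decomposition with $x_1\le\dots\le x_n$. Replace $E$ by $U^*EV$ and $v$ by $V^*v$, which changes neither $\|E\|$ nor the distribution of $v$. The last integral is then $\sum_ia_i|(Ev)_i|^2$. The vector $(|v_j|^2)_j$ is uniform on $\mathcal S$. The phases of the $v_j$ are uniform, and are independent of each other and of that vector. Thus (2.1) gives

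$$H(Y,E)\le\sum_{i,j}|E_{ij}|^2a_ib_j .$$

Clearly $a_1\ge\dots\ge a_n$. The sequence $b$ is also nonincreasing. Indeed, let $i<j$, and let $p'$ be $p$ with entries $i$ and $j$ exchanged. Since $x\cdot p'-x\cdot p=(x_j-x_i)(p_i-p_j)$,

$$b_i-b_j=\frac12\int_{\mathcal S}(p_i-p_j)\big(e^{-x\cdot p}-e^{-x\cdot p'}\big)\,\mathrm dp\ge0 .$$

The row and column sums of $(|E_{ij}|^2)$ are at most $\|E\|^2$. Its leading $k\times l$ block therefore sums to at most $\min(k,l)\|E\|^2$. Writing $a$ and $b$ as nonnegative combinations of the vectors $(1,\dots,1,0,\dots,0)$, we conclude that

$$H(Y,E)\le\|E\|^2\sum_ia_ib_i .$$

The variable $\sum_i\xi_i/x_i$ has the distribution of $\sigma^2\|(A-zI)^{-1}g\|^2$. Lemma 2.2 then gives $\sum_ia_ib_i=\psi_A(z)$, which proves (2.4).

The event that defines $\psi_A(z)$ requires $|z|\le\|A\|+\sigma\|g\|$. Hence

$$\int\psi_A\,\mathrm d^2z\le\pi\,\mathbb E(\|A\|+\sigma\|g\|)^2\le\pi(\|A\|+\sigma)^2 .\qquad\square$$

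Since $\operatorname{tr}P_i=1$, the choice $E=I$ gives the Wegner estimate.

COROLLARY 2.4. *For every fixed $A$, the expected number of eigenvalues of $A+\sigma G$ in a Borel set $\Omega$ is at most*

$$\frac n{\pi\sigma^2}\int_\Omega\psi_A(z)\,\mathrm d^2z\le\frac n{\pi\sigma^2}\operatorname{area}(\Omega).$$

Theorem 2.3 is consistent with condition numbers of order $\sqrt n$. Each eigenvalue may be very sensitive in some direction, but that direction depends on the noise, and no fixed $E$ is aligned with many such directions.

## 3. Low-accuracy matrix approximation in the presence of noise.

**3.1. Motivations.** First-order perturbation theory at one matrix applies only while the eigenvalues move by less than their gaps. Theorem 2.3 holds for every $A$, so it can instead be integrated along the segment from $A$ to $\tilde A$. Throughout this section, let

$$E=\tilde A-A,\qquad A_t=A+tE,\qquad M_t=A_t+\sigma G,\qquad 0\le t\le1 .$$

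Random $A$ and $\tilde A$ are covered by conditioning, provided the pair is independent of $G$.

LEMMA 3.1. *Almost surely, $M_t$ has simple eigenvalues for all $t\in[0,1]$. They can then be labeled as smooth functions $\lambda_i(t)$ with $\dot\lambda_i(t)=\operatorname{tr}(P_i(t)E)$.*

*Proof.* The matrices with a multiple eigenvalue form a proper complex algebraic set $\mathcal V$, of real dimension at most $2n^2-2$. The set $\{X-A_t:X\in\mathcal V,\ 0\le t\le1\}$ has real dimension at most $2n^2-1$, so $\sigma G$ avoids it almost surely. The rest follows from the implicit function theorem. □

**3.2. Accuracy of the eigenvalues.** We compare two spectra by the distance

$$d(M,\tilde M)=\min_{\varpi}\Big(\frac1n\sum_{i=1}^n\big|\lambda_i(M)-\lambda_{\varpi(i)}(\tilde M)\big|^2\Big)^{1/2},$$

where $\varpi$ ranges over all permutations.

THEOREM 3.2. *Let $A,\tilde A\in\mathbb C^{n\times n}$ be fixed, $\sigma>0$, and $\beta=\max(\|A\|,\|\tilde A\|)$. Then*

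$$\Big(\mathbb E\,d(A+\sigma G,\ \tilde A+\sigma G)^2\Big)^{1/2}\le\Big(1+\frac\beta\sigma\Big)\|A-\tilde A\|. \tag{3.1}$$

*Proof.* Match $\lambda_i(0)$ with $\lambda_i(1)$. By the Cauchy–Schwarz inequality,

$$d(M,\tilde M)^2\le\frac1n\int_0^1\sum_i|\dot\lambda_i(t)|^2\,\mathrm dt .$$

For each $t$, apply Theorem 2.3 to $A_t$ with $h=1$. Since $\|A_t\|\le\beta$,

$$\mathbb E\sum_i|\dot\lambda_i(t)|^2\le\frac{n\tau^2(\beta+\sigma)^2}{\sigma^2}.$$

Integration in $t$ gives (3.1). □

Thus a root mean square accuracy $\varepsilon$ in the eigenvalues needs only $\tau\le\varepsilon\sigma/(\beta+\sigma)$, whatever the order of the matrix. The same argument with (1.2) in place of Theorem 2.3 would require $\tau$ to be smaller by a factor $\sqrt n$.

**3.3. Reliability of the eigenvalue counts.** A count changes only when an eigenvalue crosses the contour, and Theorem 2.3 bounds the mean flux of eigenvalues at each point.

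THEOREM 3.3. *Let $A,\tilde A\in\mathbb C^{n\times n}$ and a contour $\Gamma$ be fixed. With $M$, $\tilde M$, and $\tau$ as in (1.1),*

$$\mathbb E\big|\#_\Lambda(M,\Gamma)-\#_\Lambda(\tilde M,\Gamma)\big|\le\frac{n\tau}{\pi\sigma^2}\int_0^1\!\!\int_\Gamma\psi_{A_t}(z)\,|\mathrm dz|\,\mathrm dt\le\frac{n|\Gamma|\tau}{\pi\sigma^2}. \tag{3.2}$$

*In particular, the counts agree with probability at least $1-n|\Gamma|\tau/(\pi\sigma^2)$.*

*Proof.* Let $\varphi_\varepsilon\ge0$ be a smooth function of integral one supported in $\mathcal D_\varepsilon(0)$. Let $f_\varepsilon$ be its convolution with the indicator of the interior of $\Gamma$. The divergence theorem gives

$$|\nabla f_\varepsilon(z)|\le h_\varepsilon(z)\equiv\int_\Gamma\varphi_\varepsilon(z-\zeta)\,|\mathrm d\zeta| .$$

By Lemma 3.1,

$$\Big|\sum_if_\varepsilon(\lambda_i(1))-\sum_if_\varepsilon(\lambda_i(0))\Big|\le\int_0^1\sum_ih_\varepsilon(\lambda_i(t))\,|\dot\lambda_i(t)|\,\mathrm dt .$$

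For fixed $t$, use the Cauchy–Schwarz inequality and then Theorem 2.3 with the directions $I$ and $E$:

$$\begin{aligned}
\mathbb E\sum_ih_\varepsilon(\lambda_i)|\dot\lambda_i|&\le\Big(\mathbb E\sum_ih_\varepsilon(\lambda_i)\Big)^{1/2}\Big(\mathbb E\sum_ih_\varepsilon(\lambda_i)|\dot\lambda_i|^2\Big)^{1/2}\\
&\le\frac{n\tau}{\pi\sigma^2}\int h_\varepsilon\,\psi_{A_t}\,\mathrm d^2z .
\end{aligned}$$

The last integral is at most $|\Gamma|$, and it tends to $\int_\Gamma\psi_{A_t}|\mathrm dz|$ as $\varepsilon\to0$. Almost surely, neither $M$ nor $\tilde M$ has an eigenvalue on $\Gamma$, so the sums of $f_\varepsilon$ tend to the counts. Dominated convergence completes the proof. □

To compare with [21], take $A=0$ and $\sigma=\rho$. The eigenvalues of $M$ are then asymptotically uniform in $\mathcal D_\rho(0)$. For a circle of radius $\gamma$, (3.2) gives $2n\gamma\tau/\rho^2$. The corresponding quantity in [21, Lemma 3.3 and Theorem 3.5] is $4n\gamma\delta/\rho^2$, where $\delta\le\gamma$ bounds the movement of every eigenvalue. Theorem 3.3 shows that, in our model, one may use the matrix error $\tau$ for $\delta$, as if all the eigenvalues were perfectly conditioned.

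The tail bound in [21] for a miscount by $\alpha$ relies on independent eigenvalues, and we do not recover it for small $\alpha$. An exponential bound for larger deviations follows from the next section.

## 4. A regularized contour integral for eigenvalue counts.

We now estimate $\#_\Lambda(M,\Gamma)$ without using $G$. For $Y\in\mathbb C^{n\times n}$ with singular values $s_i$, define

$$F_\sigma(Y)=\max_{\eta\ge0}\Big\{\log\det(YY^*+\eta I)-\frac{n\eta}{\sigma^2}\Big\}.$$

The maximizer $\eta(Y)$ is the smallest $\eta\ge0$ such that

$$\frac1n\sum_{i=1}^n\frac1{s_i^2+\eta}\le\frac1{\sigma^2}. \tag{4.1}$$

With $Y=zI-A$, the regularized resolvent and the regularized count are

$$R_A(z)=Y^*\big(YY^*+\eta(Y)I\big)^{-1},\qquad \mathcal N_\sigma(A,\Gamma)=\frac1{2\pi\mathbf i}\int_\Gamma\operatorname{tr}R_A(z)\,\mathrm dz .$$

If $\eta=0$ along $\Gamma$, then $\mathcal N_\sigma(A,\Gamma)$ is the trace of the usual spectral projector.

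The function $F_\sigma$ is the known potential of the limiting eigenvalue distribution, or Brown measure, of a deformed Ginibre matrix [5, 16, 22]. We need its accuracy at finite $n$ for arbitrary $A$, and its dependence on $A$.

**4.1. Determinant estimate.** The next proof uses a positive and a negative moment of the determinant. Related moment formulas are in [10], and second moments are compared with Brown potentials in [13].

LEMMA 4.1. *For any fixed $Y$, the variable $u=\log|\det(Y+\sigma G)|^2-F_\sigma(Y)$ satisfies*

$$\Pr\{|u|\ge t\}\le10\,n^{3/2}e^{-t/2}\quad(t\ge0),\qquad \mathbb E\,e^{|u|/4}\le11\,n^{3/2}.$$

*Proof.* Scaling $Y$ and $\sigma$ together leaves $u$ unchanged, so take $\sigma=\sqrt n$. Then $X=Y+\sigma G$ has standard Gaussian noise. With $\chi(w)=\det(wI+YY^*)$ and $F=F_\sigma(Y)$, we have $e^F=\max_{w\ge0}\chi(w)e^{-w}$.

For $\theta=n/(n+1)$, we have $\chi(w)\le\theta^{-n}\chi(\theta w)\le e^{1+F+\theta w}$. Then (2.6) gives $\mathbb E|\det X|^2\le(n+1)e^{1+F}$, and so

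$$\Pr\{u\ge t\}\le(n+1)e^{1-t}. \tag{4.2}$$

For the other tail, let $0<\varepsilon\le1$. Write $r=\|y\|^2$ and substitute $v=y/\sqrt{1+r}$, so that $\mathrm dv=(1+r)^{-n-1}\mathrm dy$. Gaussian integration gives

$$\begin{aligned}
\mathbb E\det(X^*X+\varepsilon I)^{-1}&=\pi^{-n}\int_{\mathbb C^n}e^{-\varepsilon r}\,\mathbb E\,e^{-\|Xy\|^2}\,\mathrm dy\\
&=\pi^{-n}\int_{\mathbb C^n}e^{-\varepsilon r}(1+r)^{-n}e^{-\|Yy\|^2/(1+r)}\,\mathrm dy\\
&=\pi^{-n}\int_{\|v\|<1}(1+r)e^{-\varepsilon r}e^{-\|Yv\|^2}\,\mathrm dv .
\end{aligned}$$

Here $(1+r)e^{-\varepsilon r}\le1/\varepsilon$. Insert the factor $e^{w(1-\|v\|^2)}\ge1$ with $w\ge0$, and extend the integral to $\mathbb C^n$. This gives the bound $e^w/(\varepsilon\chi(w))$, whose minimum over $w$ is $e^{-F}/\varepsilon$.

The smallest singular value $s_{\min}$ of $X$ is at least $n^{-1/2}$ times the least distance from a row to the span of the other rows. Each squared distance is at most $s$ with probability at most $s$. Thus $\Pr\{s_{\min}^2\le n\varepsilon\}\le n^3\varepsilon$. Outside this event, $\det(X^*X+\varepsilon I)\le e\,|\det X|^2$. Markov's inequality now yields

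$$\Pr\{u\le-t\}\le n^3\varepsilon+e^{1-t}/\varepsilon .$$

Take $\varepsilon=n^{-3/2}e^{-t/2}$ and add (4.2) to get the tail bound. Integrating it gives the moment bound. □

**4.2. Reliability of the regularized count.** The density bound in the next lemma is known [5, 22]. We obtain it together with the Lipschitz estimate (4.4).

LEMMA 4.2. *There is a compactly supported positive measure $\nu_A$ of mass $n$ and density at most $n/(\pi\sigma^2)$ such that*

$$F_\sigma(zI-A)=\int\log|z-\lambda|^2\,\mathrm d\nu_A(\lambda),\qquad \operatorname{tr}R_A(z)=\int\frac{\mathrm d\nu_A(\lambda)}{z-\lambda}. \tag{4.3}$$

*The number $\mathcal N_\sigma(A,\Gamma)$ is the $\nu_A$-measure of the interior of $\Gamma$, and*

$$\big|\mathcal N_\sigma(A,\Gamma)-\mathcal N_\sigma(\tilde A,\Gamma)\big|\le\frac{n|\Gamma|}{\pi\sigma^2}\|A-\tilde A\|. \tag{4.4}$$

*Proof.* Let $G_m$ be a Ginibre matrix of order $nm$. Let $\nu_m$ be $1/m$ times the mean eigenvalue counting measure of $A\otimes I_m+\sigma G_m$. By Corollary 2.4, its density is at most $n/(\pi\sigma^2)$. Since $F_\sigma(Y\otimes I_m)=mF_\sigma(Y)$, Lemma 4.1 and Jensen's inequality give

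$$\Big|\int\log|z-\lambda|^2\,\mathrm d\nu_m(\lambda)-F_\sigma(zI-A)\Big|\le\frac{4\log\big(11(nm)^{3/2}\big)}m\quad\text{for all }z.$$

Hence $\nu_m$ converges as a distribution to $\nu_A\equiv\frac1{4\pi}\Delta_zF_\sigma(zI-A)$. The densities are uniformly bounded, so $\nu_A$ satisfies the same bound and $\nu_m(\Omega)\to\nu_A(\Omega)$ for every bounded Borel set $\Omega$.

For $|z|\ge\|A\|+\sigma$, (4.1) holds with $\eta=0$, and $F_\sigma(zI-A)=\log|\det(zI-A)|^2$. Thus $\nu_A$ has compact support. The two sides of the first identity in (4.3) differ by an entire harmonic function of at most logarithmic growth, which must be constant. The behavior at infinity shows that the mass is $n$ and the constant is zero.

The potential of a bounded, compactly supported density is continuously differentiable. Fix $z$ and let $\eta=\eta(zI-A)$. The function

$$\zeta\mapsto\log\det\big((\zeta I-A)(\zeta I-A)^*+\eta I\big)-n\eta/\sigma^2$$

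is smooth near $z$, lies below $F_\sigma(\zeta I-A)$, and touches it at $z$. Equating the derivatives $\partial_\zeta$ at $z$ gives the second identity in (4.3).

Integration over $\Gamma$ and Fubini's theorem identify $\mathcal N_\sigma(A,\Gamma)$. Finally, apply Theorem 3.3 to $A\otimes I_m$ and $\tilde A\otimes I_m$, divide by $m$, and let $m\to\infty$. This gives (4.4). □

THEOREM 4.3. *Let $A$ be fixed, $M=A+\sigma G$, $\rho\ge\sigma$, and $0<\delta<1$. Put $L=\log\frac{2n\rho}{\sigma\delta}$. With probability at least $1-\delta$, the bound*

$$\big|\#_\Lambda(M,\mathcal C_\gamma(z_0))-\mathcal N_\sigma(\tilde A,\mathcal C_\gamma(z_0))\big|\le\frac{2n\gamma}{\sigma^2}\|A-\tilde A\|+C\Big(\frac\gamma\sigma\sqrt{nL}+L\Big) \tag{4.5}$$

*holds simultaneously for all matrices $\tilde A$ and all circles $\mathcal C_\gamma(z_0)\subset\mathcal D_\rho(0)$.*

*Proof.* By (4.4), it suffices to treat $\tilde A=A$. Let

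$$u(z)=\log|\det(zI-M)|^2-F_\sigma(zI-A),\qquad \ell=\sigma\sqrt{L/n}.$$

By Lemma 4.1 and Markov's inequality, with probability at least $1-\delta$,

$$\int_{\mathcal D_{\rho+\ell}(0)}e^{|u|/4}\,\mathrm d^2z\le\frac{11n^{3/2}\pi(\rho+\ell)^2}\delta .$$

Assume this holds. For a given circle, let $\mathcal A=\{z:\gamma-\ell<|z-z_0|<\gamma+\ell\}$. Its area satisfies $\pi\ell^2\le|\mathcal A|\le4\pi\ell(\gamma+\ell)$. Jensen's inequality gives

$$\frac1{|\mathcal A|}\int_{\mathcal A}|u|\,\mathrm d^2z\le4\log\frac{11n^{3/2}(1+\rho/\ell)^2}\delta\le CL. \tag{4.6}$$

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Put

$$f_+(z)=\vartheta\Big(\frac{|z-z_0|-\gamma}\ell\Big),\qquad f_-(z)=\vartheta\Big(\frac{|z-z_0|-\gamma+\ell}\ell\Big),$$

except that $f_-=0$ when $\gamma<\ell$. These functions bound the indicator of $\mathcal D_\gamma(z_0)$ from above and below, and agree with it outside $\mathcal A$. Their Laplacians vanish outside $\mathcal A$ and are bounded by $C/\ell^2$. By (4.3),

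$$\sum_if_\pm(\lambda_i)-\int f_\pm\,\mathrm d\nu_A=\frac1{4\pi}\int u\,\Delta f_\pm\,\mathrm d^2z .$$

Together with (4.6) and the density bound for $\nu_A$, this gives

$$\big|\#_\Lambda(M,\mathcal C_\gamma(z_0))-\nu_A(\mathcal D_\gamma(z_0))\big|\le|\mathcal A|\Big(\frac n{\pi\sigma^2}+\frac{CL}{\ell^2}\Big)\le\frac{Cn\,\ell(\gamma+\ell)}{\sigma^2}.$$

Substituting the value of $\ell$ yields (4.5). □

One event controls all the circles, so the theorem covers a recursive subdivision in which later contours depend on earlier counts.

For fixed $\tilde A$, we may also apply the theorem to both $A+\sigma G$ and $\tilde A+\sigma G'$, where the Ginibre matrices $G$ and $G'$ have any joint distribution. With probability at least $1-2\delta$, their counts then differ by at most the right-hand side of (4.5), with a larger $C$. Since $L$ grows only like $\log(1/\delta)$, large miscounts are exponentially unlikely.

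**4.3. Quadrature and trace estimation.** As in [21], we discretize the contour integral by the Trapezoidal rule and estimate the trace with a random vector [15]. This gives Algorithm 1.

---

**Algorithm 1** *Regularized eigenvalue count*

Input: $\tilde A$, the noise level $\sigma$, a circle $\mathcal C_\gamma(z_0)$, and an integer $q\ge3$.

1. Draw a standard Gaussian vector $y$.
2. For $j=1,\dots,q$:
   - set $z_j=z_0+\gamma e^{2\pi\mathbf ij/q}$ and $Y_j=z_jI-\tilde A$;
   - find $\eta_j=\eta(Y_j)$ from (4.1);
   - compute $v_j=Y_j^*(Y_jY_j^*+\eta_jI)^{-1}y$.
3. Return $s=\operatorname{Re}\frac1q\sum_{j=1}^q(z_j-z_0)\,y^*v_j$.

---

If $\tilde A$ has HSS rank $r$, then $Y_jY_j^*+\eta_jI$ is positive definite with HSS rank at most $2r$, so structured solvers [20] apply.

PROPOSITION 4.4. *If the steps of Algorithm 1 are carried out exactly, then*

$$\Big(\mathbb E_y\big|s-\mathcal N_\sigma(\tilde A,\mathcal C_\gamma(z_0))\big|^2\Big)^{1/2}\le\frac{Cn\gamma^2}{q\sigma^2}+\frac{\gamma\sqrt n}\sigma .$$

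*Proof.* Let $S=\frac1q\sum_j(z_j-z_0)R_{\tilde A}(z_j)$, so that $s=\operatorname{Re}y^*Sy$. By (4.1),

$$\|R_{\tilde A}(z)\|_F^2=\sum_i\frac{s_i^2}{(s_i^2+\eta)^2}\le\frac n{\sigma^2}.$$

Hence $\mathbb E|y^*Sy-\operatorname{tr}S|^2=\|S\|_F^2\le n\gamma^2/\sigma^2$. By (4.3),

$$\operatorname{tr}S=\int\frac{\mathrm d\nu_{\tilde A}(\lambda)}{1-((\lambda-z_0)/\gamma)^q}.$$

The quadrature error is therefore at most $n\gamma^2/(\pi\sigma^2)$ times the $L^1$ distance between $1/(1-z^q)$ and the indicator of the unit disk. With $\zeta=z^q$, this distance equals

$$\frac1q\int_{|\zeta|<1}\frac{|\zeta|^{2/q-1}}{|1-\zeta|}\,\mathrm d^2\zeta+\frac1q\int_{|\zeta|>1}\frac{|\zeta|^{2/q-2}}{|1-\zeta|}\,\mathrm d^2\zeta ,$$

which is at most $C/q$ for $q\ge3$. □

Suppose $\gamma=\mathcal O(\sigma)$, $\rho/\sigma$ is fixed, and $n$ is large. A count with error $\mathcal O(\varepsilon n)$ then needs accuracy $\tau=\varepsilon\sigma$, about $1/\varepsilon$ quadrature nodes, and one random vector. No separation between the contour and the eigenvalues is needed.

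## 5. Examples on sharpness.

**Example 1.** Let $A=0$ and $E=I$. The mean eigenvalue density of $\sigma G$ is [11]

$$\frac n{\pi\sigma^2}\,e^{-x}\sum_{k=0}^{n-1}\frac{x^k}{k!}=\frac n{\pi\sigma^2}\Pr\{\sigma\|g\|>|z|\},\qquad x=\frac{n|z|^2}{\sigma^2}.$$

Thus (2.4) is an equality for every $n$ and every $h$.

Next let $\tilde A=\tau I$. All the eigenvalues and their mean move by $\tau$, so $d(M,\tilde M)=\tau$. The bound (3.1) is $(1+\tau/\sigma)\tau$. Its leading constant $1$ is therefore optimal.

For the counts, let $\Gamma$ be a rectangle centered at $0$ with width $a$ and height $b$, and let $\tau<a$. The two counts differ only through the eigenvalues of $M$ in two vertical strips, each of area $\tau b$. If $N$ is the number of these eigenvalues, the absolute difference is at least $N-N(N-1)$. The two-point function of the Ginibre ensemble is bounded [11], so $\mathbb E\,N(N-1)=\mathcal O(\tau^2)$.

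As $\tau\to0$, the expected absolute difference divided by $\tau$ thus tends to the integral of the density over the two vertical sides. Now let $b\to0$ and $a/b\to0$. The ratio of the expected difference to $n|\Gamma|\tau/(\pi\sigma^2)$ tends to $1$. Hence the constant in (3.2) is optimal for every $n$.

**Example 2.** We show that the factor $\beta/\sigma$ in (3.1) is necessary up to a logarithm. Choose an absolute constant $c_0\ge1$ such that $\Pr\{\|G\|\le c_0\}\ge\frac12$ in every dimension. Let $J$ be the nilpotent upper Jordan block of order $k\ge2$, and for any $m$ put

$$A=J\otimes I_m,\qquad \tilde A=(J+\tau e_ke_1^T)\otimes I_m,\qquad \tau=3\cdot4^{-k},\qquad \sigma=\frac{4^{-k}}{2c_0}.$$

Then $\beta=1$. Suppose $\|G\|\le c_0$, so that $\|\sigma G\|\le4^{-k}/2$.

For $|z|\ge\frac14$, we have $\|(zI-A)^{-1}\|\le\sum_{j=1}^k4^j<2\cdot4^k$. All the eigenvalues of $M$ therefore lie in $\mathcal D_{1/4}(0)$.

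A fraction $1/k$ of the singular values of $\tilde A$ equal $\tau$, and the others equal $1$. Hence

$$\frac1n\sum_i|\lambda_i(\tilde M)|\ge|\det\tilde M|^{1/n}\ge\Big(1-\frac{4^{-k}}2\Big)\frac{(5/2)^{1/k}}4\ge\frac14+\frac1{8k}.$$

It follows that $d(M,\tilde M)\ge1/(8k)$ with probability at least $\frac12$. Since $\tau=6c_0\sigma$,

$$\big(\mathbb E\,d(M,\tilde M)^2\big)^{1/2}\ge\frac{c}{\sigma\log(1/\sigma)}\,\tau .$$

## 6. Conclusions.

With complex Gaussian noise, the spectrum of an arbitrary matrix is Lipschitz in mean square under perturbations that are independent of the noise. The Lipschitz constant does not depend on the dimension, although the eigenvalue condition numbers do. This gives a sharp bound on the expected error of eigenvalue counts from low-accuracy approximations, with no assumption on gaps, conditioning, or the distribution of the eigenvalues. A regularized contour integral estimates the counts from the approximation and the noise level alone.

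The proofs use the unitary invariance of the noise. They do not cover structured randomness, such as the random diagonal scalings in the experiments of [21]. Determining which structured noise models satisfy an analogue of Theorem 2.3 remains open.

## REFERENCES

[1] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, and M. Shub, *A stable, polynomial-time algorithm for the eigenpair problem*, J. Eur. Math. Soc., 20 (2018), pp. 1375–1437.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[3] J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, Comm. Pure Appl. Math., 74 (2021), pp. 2114–2131.

[4] F. L. Bauer and C. T. Fike, *Norms and exclusion theorems*, Numer. Math., 2 (1960), pp. 137–141.

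[5] S. Belinschi, Z. Yin, and P. Zhong, *The Brown measure of a sum of two free random variables, one of which is triangular elliptic*, Adv. Math., 441 (2024), 109562.

[6] R. Bhatia, *Perturbation Bounds for Matrix Eigenvalues*, SIAM, Philadelphia, 2007.

[7] J. T. Chalker and B. Mehlig, *Eigenvector statistics in non-Hermitian random matrix ensembles*, Phys. Rev. Lett., 81 (1998), pp. 3367–3370.

[8] A. Edelman, E. Kostlan, and M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc., 7 (1994), pp. 247–267.

[9] L. Erdős and H. C. Ji, *Wegner estimate and upper bound on the eigenvalue condition number of non-Hermitian random matrices*, Comm. Pure Appl. Math., 77 (2024), pp. 3785–3840.

[10] Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, Comm. Math. Phys., 273 (2007), pp. 561–599.

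[11] J. Ginibre, *Statistical ensembles of complex, quaternion, and real matrices*, J. Math. Phys., 6 (1965), pp. 440–449.

[12] A. Guionnet, P. M. Wood, and O. Zeitouni, *Convergence of the spectral measure of non-normal matrices*, Proc. Amer. Math. Soc., 142 (2014), pp. 667–679.

[13] Y. Han and Z. Song, *A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices*, 2026, arXiv:2611.25547.

[14] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008 (for the divided difference formulas used in Lemma 2.2).

[15] M. F. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput., 19 (1990), pp. 433–450.

[16] B. Khoruzhenko, *Large-N eigenvalue distribution of randomly perturbed asymmetric matrices*, J. Phys. A, 29 (1996), pp. L165–L169.

[17] E. Polizzi, *Density-matrix-based algorithm for solving eigenvalue problems*, Phys. Rev. B, 79 (2009), 115112.

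[18] T. Sakurai and H. Sugiura, *A projection method for generalized eigenvalue problems using numerical integration*, J. Comput. Appl. Math., 159 (2003), pp. 119–128.

[19] P. Śniady, *Random regularization of Brown spectral measure*, J. Funct. Anal., 193 (2002), pp. 291–313.

[20] J. Xia, S. Chandrasekaran, M. Gu, and X. S. Li, *Fast algorithms for hierarchically semiseparable matrices*, Numer. Linear Algebra Appl., 17 (2010), pp. 953–976.

[21] X. Ye, J. Xia, R. H. Chan, S. Cauley, and V. Balakrishnan, *A fast contour-integral eigensolver for non-Hermitian matrices*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1268–1297.

[22] P. Zhong, *Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra*, 2021, arXiv:2108.09844.
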